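# The Final Flip Leaks the Mask: Undoing Markov Label Noise of Any Length at Generic Flip Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2023) model segmentation label noise by $T$ random expansion and shrinkage steps followed by sparse pixel flips. They remove its bias with a clean validation set, and their analysis treats $T=1$. We study how far this guarantee can be improved, on periodic images and when both kinds of step have positive probability. The flips, as defined, print a faint negative of the true mask. We prove that the preceding steps leave a probability map of slope $O(T^{-1/2})$, whatever the mask. Hence, for known noise rates and all but countably many flip rates, no clean annotation is needed. If a finite class $\mathcal H$ contains the true segmenter and its masks contain some background, then $O(\log|\mathcal H|/\varepsilon)$ noisy images give exact masks on all but an $\varepsilon$ fraction of images. This is the clean-label rate, with a constant that depends on the noise rates but not on $T$ or the image size. We also give lower bounds. Every signed-distance shift of the Bayes mask can fail for large $T$, an exceptional flip rate makes clean labels necessary at $T=1$, and without the flips no bound independent of $T$ is possible.

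## 1 Introduction

Segmentation annotations are often wrong near object boundaries, and the errors are both correlated and biased. Yao et al. (2023) capture this with a Markov process. Each of its $T$ steps expands the mask with probability $\theta_1$ and shrinks it otherwise, and each eligible boundary pixel moves with probability $\theta_2$. Sparse flips at rate $\theta_3$ are added at the end. Their method, Spatial Correction, learns the Bayes mask of the noisy labels and shifts its signed distance function by an amount estimated from clean validation images.

Their guarantee uses a number of clean images logarithmic in the image size. It relies on the bias being a constant shift, a relation they derive for $T=1$. Their experiments use between 80 and 400 steps. One might expect that many steps destroy fine structure, and that the bias cannot be found without a clean reference.

We show that both expectations fail in this model. The last step flips only pixels whose label still agrees with the truth, so it adds a weak negative image of the true mask to the annotation. The difficulty is to separate this image from the output of the Markov steps, whose law has no explicit form. We do so by proving that the steps blur every mask, while the negative image keeps its sharp edges.

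We assume $0<\theta_1<1$ and $\theta_2>0$. We work on periodic images, which also covers ordinary images whose masks are constant within $T$ pixels of the frame. Our contributions are as follows.

- **Flatness.** The Markov steps leave a probability map of slope $O(T^{-1/2})$ for every mask. The order is attained at $\theta_2=1$.
- **Learning without clean labels.** For known rates and all but countably many $\theta_3$, finite classes that contain the truth and never output an all-foreground mask are learnable at the clean-label rate, uniformly in $T$. The masks need not be smooth. For any $\theta_3>0$ and large $T$, a simple convex loss is uniquely minimized in expectation by the true mask, if that mask is nonconstant.
- **Lower bounds.** For $\theta_3>0$, the best shift of the Bayes mask can err by $\Omega(T)$ pixels, or $\Omega(\sqrt T)$ when $\theta_1=1/2$. Neither the exclusion of some flip rates nor the presence of flips can be dropped from the learning result.

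These are statements about the noise model. Our constants can be enormous at the small $\theta_2$ used in the experiments of Yao et al., and we make no claim about human annotators.

## 2 Related Work

In classification, random label flips cost only a constant factor in sample size (Angluin & Laird, 1988). The same holds for finite classes whenever the noisy posterior favors the true label by a fixed margin (Massart & Nédélec, 2006). Markov label noise can violate this condition at the pixel level. We restore a margin by passing from pixels to pairs of adjacent pixels.

**Segmentation with Label Noise.** Vorontsov & Kadoury (2021) find experimentally that biased errors harm networks more than unbiased ones. Wang et al. (2025) adopt the boundary process of Yao et al. as a benchmark. Shimaya & Saiko (2024) replace the clean validation set with a foundation model and evaluate this empirically. Closest to our flatness bound, Nordström et al. (2023) show that Gaussian deformations blur a mask by Gaussian convolution. Their noise is linear in the mask, whereas expansion and shrinkage are not. We know of no earlier recovery guarantee for arbitrary masks under Markov label noise with $T>1$.

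**Borrowed Tools.** Separating a slowly varying field from a piecewise constant one by thresholding gradients is the Retinex idea (Land & McCann, 1971). Our loss is a total variation relaxation in the style of Chan et al. (2006). The factor $T^{-1/2}$ comes from the standard second-moment bound on average influences (O'Donnell, 2014). We select hypotheses by pairwise tests (Birgé, 1983), and Theorem 4 uses the sampling argument of Ehrenfeucht et al. (1989). The new ingredient is the coupling in Lemma 1.

## 3 Method

We first outline the argument. Section 3.1 writes the expected annotation as the sum of two terms, one from the Markov steps and one from the flips. The second term is an exact negative of the true mask.

Section 3.2 shows that the first term is nearly flat. A short run of expansions can be coupled to contain a *translate* of a short run of shrinkages. Among $T$ random steps, one planted run of either kind is hard to detect. Translating the output by one pixel therefore barely changes its marginals.

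Section 3.3 reads the true edges from differences of adjacent noisy labels. Flatness handles all large $T$, and each of the finitely many remaining $T$ can conflict with only finitely many flip rates. All proofs are in the Appendix.

**Notations.** The index set is $I=\mathbb Z_H\times\mathbb Z_W$, with $H,W\ge3$ and periodic four-neighbor adjacency. We identify a mask $Y\in\{0,1\}^I$ with its foreground set. We write $\partial F$ for the foreground pixels with a background neighbor, and $\partial B$ for the background pixels with a foreground neighbor. An *edge* is a pair $e=(s,s')$ where $s'$ is the right or upper neighbor of $s$. There are $2|I|$ edges, and we set $\nabla_e f=f_{s'}-f_s$. Throughout,
$$0<\theta_1<1,\qquad 0<\theta_2\le1,\qquad 0\le\theta_3<1.$$
If $Y$ is constant within distance $T$ of the frame, the wrap-around edges play no role. The noise then has the same law as on the rectangular image of Yao et al.

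### 3.1 The Final Flip Prints a Negative

**Definition 1 (Markov Label Noise; Yao et al., 2023).** Let $Z_0=Y$. For $t=1,\dots,T$, draw a coin $z_t\sim\mathrm{Bernoulli}(\theta_1)$ and an *active set* $A_t$ containing each pixel with probability $\theta_2$. Set
$$Z_t=\begin{cases}Z_{t-1}\cup\big(A_t\cap\partial B(Z_{t-1})\big),&z_t=1,\\ Z_{t-1}\setminus\big(A_t\cap\partial F(Z_{t-1})\big),&z_t=0.\end{cases}$$
Then draw a set $J$ containing each pixel with probability $\theta_3$. All draws are independent. The annotation $\tilde Y$ is obtained from $Z_T$ by flipping the pixels of $J$ at which $Z_T$ agrees with $Y$.

The last rule is the term $\boldsymbol\epsilon\odot\mathbf{Sign}$ of the original definition, where $\mathbf{Sign}=B^{(T)}\odot B-F^{(T)}\odot F$. A pixel of $J$ is either already wrong or is made wrong. Thus $\tilde Y=1-Y$ on $J$, and $\tilde Y=Z_T$ elsewhere. With $u_{Y,T}=\mathbb E[Z_T]$ and $\beta=\theta_3/(1-\theta_3)$,
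$$\mathbb E[\tilde Y]=(1-\theta_3)\,u_{Y,T}+\theta_3(1-Y),\tag{1}$$
$$\mathbb E[\nabla_e\tilde Y]=(1-\theta_3)\big(\nabla_e u_{Y,T}-\beta\,\nabla_eY\big).\tag{2}$$

### 3.2 The Markov Steps Flatten Every Mask

Let $k$ be the least positive integer with $(1-\theta_2)^k\le1/2$, and let $n=\lfloor T/k\rfloor$.

**Lemma 1.** *Let $v$ be a unit lattice vector. The active sets of $k$ shrinkage steps and of $k$ expansion steps can be coupled, each family keeping its law, so that for every starting mask the respective results $F^-$ and $F^+$ satisfy $F^-+v\subseteq F^+$.*

The expansions may miss some pixels. The coupling arranges that wherever they do, the shrinkages remove the pixel that would have been translated there.

**Lemma 2.** *For every image size, mask $Y$ and edge $e$,*
$$|\nabla_e u_{Y,T}|\le L_T:=\frac{\sqrt{\theta_1^{-k}-1}+\sqrt{(1-\theta_1)^{-k}-1}}{2\sqrt n},$$
*where $L_T=\infty$ if $n=0$.*

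For $\theta_2\ge1/2$ this reads $L_T=1/\big(2\sqrt{\theta_1(1-\theta_1)T}\big)$. At $\theta_2=1$, the edge of a wide stripe performs a $\pm1$ random walk, so the largest slope is asymptotic to $(2\pi\theta_1(1-\theta_1)T)^{-1/2}$. The bound is then asymptotically sharp up to the factor $\sqrt{\pi/2}$.

### 3.3 Label Correction without Clean Annotations

We need either one of two conditions.

- **(G) Generic flip rate.** The number $2\beta$ is not the value at $(\theta_1,\theta_2)$ of any polynomial with integer coefficients. Here $T$ is arbitrary.
- **(L) Long noise.** $\theta_3>0$ and $L_T\le\theta_3/4$.

For given $\theta_1,\theta_2$, condition (G) excludes countably many flip rates, including $0$. Condition (L) holds once $T\ge C(\theta_1,\theta_2)/\theta_3^2$.

Put $u_{Y,\infty}=0$. For $t\in\{0,1,\dots,\infty\}$, define the predicted edge mean
$$\mu_t(Y,e)=(1-\theta_3)\big(\nabla_eu_{Y,t}-\beta\,\nabla_eY\big).$$

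**Lemma 3.** *Under (G) or (L), there are $\gamma\in(0,\theta_3/4]$ and a finite set $\mathcal T$, depending only on $\theta_1,\theta_2,\theta_3$, with two properties.*

1. *Some $t^*\in\mathcal T$ satisfies $|\mathbb E[\nabla_e\tilde Y]-\mu_{t^*}(Y,e)|\le\gamma$ for all $Y$ and $e$.*
2. *For $t,t'\in\mathcal T$, we have $|\mu_t(Y,e)-\mu_{t'}(Y',e')|\ge4\gamma$ whenever $\nabla_eY\ne\nabla_{e'}Y'$.*

*Under (L), one can take $\gamma=\theta_3/4$ and $\mathcal T=\{\infty\}$.*

A *segmenter* is a map from images to masks that contain at least one background pixel. Such a mask is determined by its gradient.

**Theorem 1.** *Assume (G) or (L), and let $\varepsilon,\alpha\in(0,1)$.*

*(a) Any mask with a background pixel can be recovered exactly, with probability at least $1-\alpha$, from*
$$N\ge2\gamma^{-2}\ln(4|I|/\alpha)$$
*independent noisy annotations of it.*

*(b) Let $\mathcal H$ be a finite class containing the true segmenter $h^*$. Draw*
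$$N\ge\frac4{\gamma^2\varepsilon}\ln\frac{2|\mathcal T||\mathcal H|}{\alpha}$$
*i.i.d. images from any distribution, each with one independent noisy annotation. With probability at least $1-\alpha$, one can select $\hat h\in\mathcal H$ with $P_X\big(\hat h(X)\ne h^*(X)\big)\le\varepsilon$.*

*Neither procedure uses a clean annotation or the value of $T$. They use $\theta_1,\theta_2,\theta_3$ under (G), and only $\theta_3$ under (L).*

In (b), an image counts as an error if even one pixel is wrong. The selection rule compares all pairs of hypotheses, so it is not efficient for large classes. Under (L), the same information is available through a loss that is convex in the soft prediction $f\in[0,1]^I$:
$$\ell(f,\tilde Y)=\sum_e\Big(\nabla_e\tilde Y\,\nabla_ef+\frac{\theta_3}2|\nabla_ef|\Big).$$
Its first term rewards edges that *oppose* those of the annotation.

**Theorem 2.** *Assume (L). For every nonconstant mask $Y$ and every $f\in[0,1]^I$,*
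$$\mathbb E\,\ell(f,\tilde Y)-\mathbb E\,\ell(Y,\tilde Y)\ \ge\ \frac{\theta_3}4\sum_e|\nabla_ef-\nabla_eY|\ \ge\ \frac{\theta_3}4\max_s|f_s-Y_s|.$$

All Markov parameter settings listed by Yao et al. satisfy (G). Their $\theta_1$ and $\theta_2$ are terminating decimals, while $\theta_3=0.1$ gives $2\beta=2/9$. However, the $\gamma$ supplied by (G) is not explicit, and their experiments add a smoothing step that is not part of Definition 1. Condition (L) holds for $\theta_1=1/2$, $\theta_2\ge1/2$, $\theta_3=0.1$ and $T\ge1600$. Its threshold grows exponentially in $1/\theta_2$, and their experiments do not meet it.

## 4 Lower Bounds

### 4.1 Shifting the Bayes Mask

Let $\tilde c=\{s:\mathbb E[\tilde Y_s]\ge1/2\}$ be the noisy Bayes mask. Let $\phi$ and $\tilde\phi$ be the signed distance functions of $Y$ and $\tilde c$. Each gives the graph distance to the opposite label, is negative on the foreground, and is infinite for a constant mask. The correction analyzed by Yao et al. outputs $\{\tilde\phi\le\Delta\}$. We grant it the exact Bayes mask and the best $\Delta$.

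**Theorem 3.** *Fix $\theta_1,\theta_2$ and $\theta_3>0$. There is $c>0$ such that, for all large $T$, some mask on the $8T\times8T$ image has the following property. For every $\Delta\in\mathbb R$, the output $\{\tilde\phi\le\Delta\}$ mislabels a pixel $s$ with*
$$|\phi(s)|\ge\begin{cases}cT,&\theta_1\ne1/2,\\ c\sqrt T,&\theta_1=1/2.\end{cases}$$
*The mask is a square far from the frame, or its complement.*

Theorems 1 and 2 recover the same mask exactly. Theorem 3 does not address the iterative logit-based variant of Spatial Correction.

### 4.2 Exceptional Flip Rates

**Theorem 4.** *Let $T=1$, $\theta_2<1$ and $\theta_3=(1-\theta_2)/(2-\theta_2)$. For every integer $D\ge1$ and $0<\varepsilon\le1/8$, there are a class of $2^D$ segmenters and an image distribution with the following property. Any learner that attains error at most $\varepsilon$ with probability above $6/7$, for every target in the class, needs more than $D/(16\varepsilon)$ i.i.d. clean images. This holds however many noisy images it receives.*

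At these same rates, (L) holds for large $T$, and then no clean image is needed. Adding noise steps can therefore make learning possible. The proof also shows that the order $\log|\mathcal H|/\varepsilon$ in Theorem 1(b) is optimal in the worst case over classes, since noisy annotations can be simulated from clean ones.

### 4.3 Removing the Leak

**Theorem 5.** *Fix $\theta_1$ and $\theta_2$.*

*(a) There is $c>0$ with the following property for all $\theta_3\in[0,1)$ and $|I|\ge T\ge2$. Any algorithm that recovers each mask with a background pixel, with probability at least $3/4$, from $N$ independent annotations has*
$$N\ge c\min\Big\{\frac1{\theta_3},\ \frac{T^{1/4}}{\sqrt{\log T}}\Big\}.$$

*(b) Let $\theta_3=0$. Let $R$ map $N$ independent annotations to a mask, be monotone in each annotation, and commute with translations. For every true mask, $p(s)=P(s\in R)$ satisfies $|\nabla_ep|\le2\sqrt N\,L_T$ on every edge.*

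Part (a) shows that the leak is essential for every $\theta_1,\theta_2$ in our range. Its case $\theta_3=0$ also covers final flips that ignore the true mask, since an algorithm can simulate those.

Part (b) applies to majority voting followed by a fixed shift. In any ball of radius $1/(8\sqrt N L_T)\asymp\sqrt{T/N}$, either $p\le3/4$ throughout or $p\ge1/4$ throughout. So in such a ball, every pixel of one of the two classes is mislabeled with probability at least $1/4$, even if the boundary is smooth.

## Conclusion

On periodic images and at generic known rates, Markov label noise can be undone without clean annotations, at a sample cost independent of the number of steps. The cause is that the final flip depends on the true mask. A benchmark that is meant to hide the mask should draw its flips independently of it. We leave open masks that touch a nonperiodic frame, and the gap between $\theta_3^{-1}$ and $\theta_3^{-2}$ for long noise.

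## A Appendix

An active pixel takes the maximum label over itself and its neighbors in an expansion step, and the minimum in a shrinkage step. Each step is therefore monotone in the mask and in the coin. It also commutes with translating the mask and the active set together. We divide the first $nk$ steps into $n$ consecutive *blocks* of length $k$.

### A.1 Proofs of the Flatness Bounds

**Proof of Lemma 1.** Consider the $k$ activation bits of a pixel $s$ in the shrinkage steps, and the $k$ bits of $s+v$ in the expansion steps. Each vector is zero with probability $(1-\theta_2)^k\le1/2$. We can thus couple them so that they are never both zero. Doing this independently over $s$ gives each family its correct law.

Let $F$ be the starting mask and let $s\in F^-$, so that $s\in F$. If $s+v\in F$, then $s+v\in F^+$. Otherwise $s+v$ stays background throughout the shrinkages, and $s$ is a boundary pixel at each of these steps. Since $s$ survived, it was never active. Hence $s+v$ is active in some expansion step. Its neighbor $s$ stays foreground throughout the expansions, so $s+v\in F^+$. ∎

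**Proof of Lemma 2 and Theorem 5(b).** Take $N$ independent copies of $Z_T$ and a rule $R$ as in Theorem 5(b). Lemma 2 concerns $N=1$ and the identity rule.

Define a law $P^+$ by choosing a uniform block, independently in each copy, and setting its coins to $1$. Define $P^-$ by setting them to $0$ instead.

Fix a unit vector $v$, and couple the two laws in each copy as follows. Choose the same block and use the same randomness before it. Use Lemma 1 inside it. After it, use the same coins, and let each active set of the plus process be the translate by $v$ of that of the minus process. Monotonicity gives $Z_T^-+v\subseteq Z_T^+$ in every copy. Therefore
$$P^-(s\in R)\le P^+(s+v\in R).\tag{3}$$

For one copy, the density of $P^+$ with respect to the original law $P$ is $B/(n\theta_1^k)$, where $B\sim\mathrm{Bin}(n,\theta_1^k)$ counts the blocks consisting only of expansions. This density has mean $1$ and variance $\chi_+=(\theta_1^{-k}-1)/n$. For $P^-$, the variance is $\chi_-=((1-\theta_1)^{-k}-1)/n$. For $N$ copies, the variances are $(1+\chi_\pm)^N-1$.

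An indicator has variance at most $1/4$. By Cauchy–Schwarz, every event $E$ satisfies
$$|P^\pm(E)-P(E)|\le\tfrac12\sqrt{(1+\chi_\pm)^N-1}.$$
Together with (3), this gives
$$p(s)-p(s+v)\le\tfrac12\sqrt{(1+\chi_+)^N-1}+\tfrac12\sqrt{(1+\chi_-)^N-1}.$$
Replacing $(s,v)$ by $(s+v,-v)$ bounds the absolute value.

For $N=1$ the right side equals $L_T$. If $N\chi_+\le1$ and $N\chi_-\le1$, then $(1+\chi_\pm)^N-1\le2N\chi_\pm$, so the right side is at most $\sqrt{2N}L_T$. Otherwise $2\sqrt NL_T>1$, and Theorem 5(b) is trivial. ∎

### A.2 Proofs of the Recovery Guarantees

**Proof of Lemma 3.** Under (L), take $\mathcal T=\{\infty\}$ and $\gamma=\theta_3/4$. Since $\mu_\infty(Y,e)=-\theta_3\nabla_eY$, property 2 is immediate. Property 1 follows from (2) and Lemma 2.

Now assume (G). Let $\mathcal G$ be the set of all values $\nabla_eu_{Y,t}$, over all image sizes, masks, edges and $t\in\{0,1,\dots,\infty\}$. Summing over coins and active sets shows that each value is an integer polynomial evaluated at $(\theta_1,\theta_2)$.

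For fixed finite $t$, the value $u_{Y,t}(s)$ is determined by the labeled graph within distance $t$ of $s$. Hence each $t$ contributes finitely many values to $\mathcal G$. By Lemma 2, these values tend to $0$ uniformly as $t\to\infty$. Since $0\in\mathcal G$, the set $\mathcal G$ is compact.

The difference set $\mathcal G-\mathcal G$ is then compact too, and it consists of values of integer polynomials. By (G), it contains none of $\pm\beta,\pm2\beta$. Let $d>0$ be its distance from these four numbers. As it contains $0$, we have $d\le\beta$.

Set $\gamma=(1-\theta_3)d/4\le\theta_3/4$. Property 2 follows because $\nabla_eY-\nabla_{e'}Y'\in\{\pm1,\pm2\}$. Choose $T_0$ with $L_{T_0}\le d/4$, and let $\mathcal T=\{0,\dots,T_0-1,\infty\}$. Property 1 holds with $t^*=T$ if $T<T_0$, and with $t^*=\infty$ otherwise. ∎

**Proof of Theorem 1.** (a) The three sets
$$M_j=\{\mu_t(Y,e):t\in\mathcal T,\ \nabla_eY=j\},\qquad j\in\{-1,0,1\},$$
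are at least $4\gamma$ apart. By Hoeffding's inequality, with probability at least $1-4|I|\exp(-N\gamma^2/2)\ge1-\alpha$, the sample mean of $\nabla_e\tilde Y$ differs from its expectation by less than $\gamma$ on every edge. It is then at distance less than $2\gamma$ from $M_{\nabla_eY}$. Choosing the nearest of the three sets recovers every $\nabla_eY$, and hence $Y$.

(b) A *candidate* is a pair $(h,t)\in\mathcal H\times\mathcal T$. For two candidates $(h,t)$ and $(h',t')$, let $\mathcal D(h,h')$ be the set of sample indices $i$ with $h(X_i)\ne h'(X_i)$. For each such $i$, let $e_i$ be the first edge, in a fixed order, on which the two masks have different gradients. Put $a_i=\mu_t(h(X_i),e_i)$ and $a_i'=\mu_{t'}(h'(X_i),e_i)$. Say that $(h,t)$ *beats* $(h',t')$ if
$$\sum_{i\in\mathcal D(h,h')}\operatorname{sgn}(a_i-a_i')\Big(\nabla_{e_i}\tilde Y_i-\frac{a_i+a_i'}2\Big)>0.$$
The sum is antisymmetric, so two candidates cannot beat each other. Let $m=2\gamma^{-2}\ln(2|\mathcal T||\mathcal H|/\alpha)$. Output any candidate that beats every candidate from which it differs on at least $m$ sample images. If none exists, output an arbitrary one.

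Condition on the images and take $(h,t)=(h^*,t^*)$. The summands are independent, and each has range of length at most $2$. By Lemma 3, each has mean at least $2\gamma-\gamma=\gamma$. So a comparison with $|\mathcal D|\ge m$ fails with probability at most $\exp(-m\gamma^2/2)$. With probability at least $1-\alpha/2$, the candidate $(h^*,t^*)$ wins all such comparisons. An eligible output then exists, and antisymmetry forces $|\mathcal D(\hat h,h^*)|<m$.

Finally, let $h$ have error greater than $\varepsilon$. Since $N\varepsilon\ge2m$, Chernoff's bound gives
$$P\big(|\mathcal D(h,h^*)|<m\big)\le\exp(-m/4)\le\frac{\alpha}{2|\mathcal H|},$$
where we used $\gamma\le1/4$. A union bound over $h$ finishes the proof. ∎

**Proof of Theorem 2.** Fix an edge. Write $g=\nabla_ef\in[-1,1]$ and $a=\mathbb E[\nabla_e\tilde Y]$. By (2) and Lemma 2, $|a+\theta_3\nabla_eY|\le\theta_3/4$. The expected cost of this edge is $q(g)=ag+\frac{\theta_3}2|g|$.

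If $\nabla_eY=0$, then $q(g)-q(0)\ge\frac{\theta_3}4|g|$. If $\nabla_eY=1$, then $a\le-3\theta_3/4$, so
$$q(g)-q(1)=-a(1-g)-\frac{\theta_3}2(1-|g|)\ge\frac{\theta_3}4(1-g).$$
The case $\nabla_eY=-1$ is symmetric. Summing over edges gives the first inequality.

The function $f-Y$ is nonpositive on the foreground and nonnegative on the background. Both sets are nonempty. So for each $s$ there is $s'$ with $|(f-Y)_s|\le|(f-Y)_s-(f-Y)_{s'}|$. Summing gradients along a simple path from $s$ to $s'$ gives the second inequality. ∎

### A.3 Proofs of the Lower Bounds

**Proof of Theorem 3.** First suppose $\theta_1\le1/2$. Number the columns $1,\dots,8T$, and let $S$ be the stripe formed by columns $1,\dots,4T$. Run the process from $S$ with expansion probability $1/2$. Write $w(x)$ for its marginal in column $x$ at time $T$, and $L^\circ$ for its bound in Lemma 2.

Reflection exchanges $S$ with its complement, and fair coins treat the two labels alike. Hence $w(4T)+w(4T+1)=1$. Lemma 2 gives
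$$w(4T-j)\le\tfrac12+\big(j+\tfrac12\big)L^\circ.\tag{4}$$

Let $Y\subseteq S$ be a vertically centered square of side $2r+1$ in columns $4T-2r,\dots,4T$. We choose $r$ so that
$$u_{Y,T}(s)\le(1+\theta_3)/2\quad\text{for all }s\in Y.\tag{5}$$

*Case $\theta_1=1/2$.* Take the largest $r$ with $(2r+1)L^\circ\le\theta_3/2$. Then $r=\Theta(\sqrt T)$, and (5) follows from (4) by monotonicity.

*Case $\theta_1=1/2-\eta$ with $\eta>0$.* Take $r=\lfloor n\eta^k/4\rfloor=\Theta(T)$. Fix $s\in Y$ in column $4T-j$, where $0\le j\le2r$, and let $v$ point to the right.

Couple the process $Z$ from $Y$ with the fair process $Z'$ from $S$. Draw the coin pairs independently over time, with $z_t\le z_t'$ and $P(z_t<z_t')=\eta$. Call a block *good* if $z_t<z_t'$ throughout it. Given the coins, we maintain $Z+iv\subseteq Z'$, starting from $i=0$:

- In each of the first $j$ good blocks, apply Lemma 1 to $Z+iv$. By monotonicity, this increases $i$ by one.
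- In all other steps, use $A_t'=A_t+iv$. This preserves the inclusion.

Both processes have their correct laws. If there are at least $j$ good blocks, then $s\in Z_T$ implies $s+jv\in Z_T'$. Since $j\le n\eta^k/2$, Chernoff's bound and (4) give
$$u_{Y,T}(s)\le w(4T)+P\big(\mathrm{Bin}(n,\eta^k)<j\big)\le\tfrac12+\tfrac12L^\circ+\exp(-n\eta^k/8).$$
This proves (5) for large $T$.

By (1) and (5), $\mathbb E[\tilde Y_s]\le(1-\theta_3^2)/2<1/2$ on $Y$. Thus $\tilde c$ is disjoint from the square. The output $O=\{\tilde\phi\le\Delta\}$ is either a subset of $\tilde c$ or its dilation by some radius $\delta$.

If $O$ misses the center $o$ of the square, it mislabels a pixel with $|\phi|=r+1$. Otherwise $O$ is a dilation, and some $x\in\tilde c$ lies within distance $\delta$ of $o$. Since $x\notin Y$, one coordinate of $x$ is at distance at least $r+1$ from that of $o$. In particular $\delta\ge r+1$. Moving $x$ by at most $r$ steps makes this coordinate distance at least $2r+1$. The resulting pixel lies in $O$ and has $\phi\ge r+1$.

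For $\theta_1>1/2$, exchange the labels. The inequality obtained from (1) is strict, so ties do not matter. The complement of $O$ is again a subset or a dilation of the complement of $\tilde c$, and the same argument applies. ∎

**Proof of Theorem 4.** The assumption says that $(1-\theta_3)(1-\theta_2)=\theta_3$. Given the single coin, the pixels of $\tilde Y$ are independent.

After an expansion, a pixel of $\partial F$ is reported as $0$ with probability $\theta_3$. A pixel of $\partial B$ is reported as $0$ with probability $(1-\theta_3)(1-\theta_2)=\theta_3$. After a shrinkage, both kinds are reported as $1$ with probability $\theta_3$. So two masks have the same annotation law if they share the set $\partial F\cup\partial B$ and agree outside it.

Place $Y=\{1,2,3\}\times\{0,2,4\}$ and $Y'=Y\setminus\{(2,2)\}$ in the interior of an image. In both masks every foreground pixel is a boundary pixel, so $\partial F\cup\partial B$ is the dilation by one pixel. The two dilations coincide. Hence $Y$ and $Y'$ have the same annotation law.

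Take distinct images $X_0,\dots,X_D$. Give each of $X_1,\dots,X_D$ probability $8\varepsilon/D$, and give $X_0$ the rest. Let $\mathcal H$ consist of all assignments of $Y$ or $Y'$ to $X_1,\dots,X_D$, with $Y$ assigned to $X_0$. Draw $h^*$ uniformly from $\mathcal H$. The noisy sample is independent of $h^*$.

With at most $D/(16\varepsilon)$ clean images, each $X_j$ with $j\ge1$ is absent from the clean sample with probability at least $1/2$. It is then mislabeled with probability at least $1/2$. The error on $X_1,\dots,X_D$ therefore has mean at least $2\varepsilon$ and never exceeds $8\varepsilon$. So it exceeds $\varepsilon$ with probability at least $1/7$. ∎

**Proof of Theorem 5(a).** We show that distinguishing single-pixel changes forces some intermediate mask to have few boundary pixels. Such a mask carries little information. Clearly $N\ge1$. We may assume $N\theta_3\le1/4$ and $N\le|I|/12$, since otherwise the bound holds.

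*Step 1: single pixels must matter.* Let $\sigma$ be the least total variation distance between the laws of $Z_T$ started from $F$ and from $F\cup\{s\}$, over all $s\notin F$ with $F\cup\{s\}\ne I$. For a minimizing pair, the annotation laws are within $\sigma+\theta_3$ in total variation. Distinguishing them requires $N(\sigma+\theta_3)\ge1/2$, so $\sigma\ge1/(4N)$.

Under shared randomness, the processes started from any such pair stay nested, and they remain equal once they meet. Their expected areas therefore differ by at least $\sigma$ at every time up to $T$.

*Step 2: some intermediate mask has few boundary pixels.* Draw $Y$ uniformly from $\{0,1\}^I$. Let $f=|Z_T|/|I|$ and
$$g_t=\mathbb E[f\mid z_t=1]-\mathbb E[f\mid z_t=0].$$
Bessel's inequality for the normalized coins gives $\theta_1(1-\theta_1)\sum_tg_t^2\le\operatorname{Var}f\le1/4$. Fix $t$ with $g_t\le1/\big(2\sqrt{\theta_1(1-\theta_1)T}\big)$. Let $\rho$ be the expected fraction of pixels in $\partial F\cup\partial B$ for the mask $Z_{t-1}$.

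Given $Z_{t-1}$ and $A_t$, the two possible values of $Z_t$ are nested and differ exactly on $A_t\cap(\partial F\cup\partial B)$. Add these pixels one at a time. Each addition raises the expected final area by at least $\sigma$, except possibly one that produces the full mask, which does not lower it. Hence $|I|\,g_t\ge\sigma(\theta_2\rho|I|-1)$. Using $|I|\ge T$, we get
$$\rho\le\frac{4Ng_t+1/|I|}{\theta_2}\le\frac{CN}{\sqrt T},\qquad C=\frac3{\theta_2\sqrt{\theta_1(1-\theta_1)}}\ge6.\tag{6}$$

*Step 3: that mask carries little information.* A nonconstant mask is determined by the pair $(\partial F,\partial B)$, and one more bit handles the constant masks. Let $h_2$ be the binary entropy function. By subadditivity and concavity, $Z_{t-1}$ has entropy at most $1+|I|(h_2(\rho)+\rho)$ bits.

The later coins, the later active sets and $J$ are independent of $(Y,Z_{t-1})$. Given them, $\tilde Y$ is a function of $Z_{t-1}$ and the restriction of $Y$ to $J$. The mutual information between $Y$ and one annotation is thus at most
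$$1+|I|\big(h_2(\rho)+\rho+\theta_3\big).$$
Annotations are independent given $Y$, so $N$ of them carry at most $N$ times this amount.

The algorithm succeeds with probability at least $\frac34(1-2^{-|I|})$, so Fano's inequality requires at least $\frac34|I|-2$ bits. Since $N\theta_3\le1/4$ and $(N+2)/|I|\le1/4$, it follows that
$$N\big(h_2(\rho)+\rho\big)\ge1/4.\tag{7}$$

If $CN\ge\sqrt T$, we are done. Otherwise use $h_2(x)+x\le x\log_2(6/x)$, whose right side is increasing on $(0,1]$. Then (6) and (7) give
$$\frac14\le\frac{CN^2}{\sqrt T}\log_2\sqrt T,$$
so $N^2\ge\sqrt T/(2C\log_2T)$. ∎
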